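\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\hatU}{\widehat{U}}
\newcommand{\hatV}{\widehat{V}}
\newcommand{\hatD}{\widehat{D}}
\newcommand{\hatZ}{\widehat{Z}}
\newcommand{\hatX}{\widehat{X}}
\newcommand{\hatB}{\widehat{B}}
\newcommand{\hatG}{\widehat{G}}
\newcommand{\hatz}{\hat{z}}
\newcommand{\hatn}{\hat{n}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\SVD}{\mathrm{SVD}}

\title{Joint Cluster Recovery by KRAFTY: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
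\maketitle

\begin{abstract}
Several datasets on the same entities may each reveal only part of a cluster structure. The KRAFTY algorithm of Gao, Lubberts and Pensky recovers the full structure by applying approximate $k$-means to the leading singular vectors of a transposed Khatri--Rao product. Their main theorem says that, in large samples, the algorithm makes no more errors than the single-view clusterings make in total. We prove this theorem in half a page, without perturbation theory and without a general lemma on $k$-means. The singular vectors can be written down exactly. Merging any two of the clusters that they encode costs at least $1$, while the solution returned by the algorithm costs less than $1$. The proof also replaces the asymptotic assumptions by one explicit inequality. When the approximation ratio is at most two, it suffices that the smallest joint cluster has more than twice as many elements as there are input errors, and this factor of two is optimal. A second short argument gives consistency and perfect clustering when the inputs are spectral embeddings.
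\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In multi-view data, two groups that look alike in one view may be easy to tell apart in another. The natural target is then the joint clustering, in which two entities are placed together only if every view places them together. \citet{GLP} proposed the KRAFTY algorithm for this task. Their main result, Theorem~1 of their paper, bounds the number of joint errors by the sum of the numbers of single-view errors. Any guarantee for single-view clustering therefore passes to the joint problem with no loss in the constant.

The difficulty lies in that constant. The usual analysis of spectral clustering bounds the number of errors only up to a multiplicative factor. To remove the factor, \citet{GLP} show that each entity labelled correctly in both views remains correct. They apply Wedin's theorem to the left and right singular vectors, expand the error in each row into five terms, and finish with a $k$-means lemma of \citet{AFW}. We show that all three steps can be dropped. Our proof uses a count of cluster sizes and the formula for the variance of a two-point distribution.

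\subsection{Notations}

Let $[n]=\{1,\dots,n\}$, and let $e_k$ be the $k$th standard basis vector. A matrix $A$ has rows $A(i,:)$, singular values $\sigma_1(A)\geq\sigma_2(A)\geq\cdots$, spectral norm $\|A\|$, Frobenius norm $\|A\|_F$ and largest Euclidean row norm $\|A\|_{2,\infty}$. The columns of $\SVD_K(A)$ are $K$ leading orthonormal left singular vectors of $A$. The clustering matrix of a function $z:[n]\to[K]$ is the $n\times K$ matrix with $i$th row $e_{z(i)}^\top$. The transposed Khatri--Rao product $A\odot B$ has $i$th row $A(i,:)\otimes B(i,:)$, where $\otimes$ is the Kronecker product.

\subsection{The Model}

We use the model of \citet{GLP}. View $v\in\{1,2\}$ divides $n$ entities into $K_v$ nonempty clusters through a function $z_v:[n]\to[K_v]$ with clustering matrix $Z^{(v)}$. Scaling the columns of $Z^{(v)}$ to unit length gives the matrix $U^{(v)}$. Each pair of labels $a\in[K_1]\times[K_2]$ defines a \emph{cell}
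\[
G_a=\{i\in[n]:(z_1(i),z_2(i))=a\}.
\]
The joint clusters are the nonempty cells. We write
\[
\calA=\{a:G_a\neq\emptyset\},\qquad K=|\calA|,\qquad \nmin=\min_{a\in\calA}|G_a|.
\]
Identifying $\calA$ with $[K]$ gives the joint clustering function $z$ and its clustering matrix $Z$. The numbers $K_1$, $K_2$ and $K$ are known, and the goal is to estimate $z$. For each view, we are given either the clustering matrix $\hatZ^{(v)}$ of an estimate $\hatz_v$ of $z_v$, or an estimate $\hatU^{(v)}\in\RR^{n\times K_v}$ of $U^{(v)}$ with orthonormal columns.

\subsection{Related Work}

The closest work is \citet{GLP}, which contains the only earlier proof of the theorem that we know. Those authors already observe that the transposed Khatri--Rao product of clustering matrices is a clustering matrix, and they use this to compute the singular value decomposition of the true product. We apply their observation to the estimated product. The formula for the cost of merging two groups is the classical one underlying the method of \citet{Ward}. The $k$-means loss on normalized cluster indicators is also closely related to the $\chi^2$ distance between partitions \citep{BJ}, which \citet{Meila} showed to be locally equivalent to the misclassification error.

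Our argument for embedding inputs combines known ideas. Treating the embedded points as linear images of the data points is familiar from \citet{KK} and \citet{LZZ}. \citet{PSZ} and \citet{MS} build reference centers from the computed eigenvectors and deduce their separation from near-orthogonality. The matching of fitted centers with reference centers follows \citet{KK}, \citet[Lemma~5.3]{LR} and \citet[Lemma~D.1]{AFW}; see also \citet[Lemma~A.8]{DW}. We prove everything that we need, and no result of these papers is assumed.

Section~\ref{sec:method} recalls the algorithm and explains the idea of the proof. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. The proofs are in the Appendix. The proof of the main theorem, in Section~\ref{sec:proof1}, does not depend on the rest of the Appendix.

\section{Methodology}
\label{sec:method}

\subsection{The Joint Clustering Algorithm}

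Given $\hatU\in\RR^{n\times K}$, the $k$-means loss of centers $B\in\RR^{K\times K}$ and labels $y:[n]\to[K]$ is
\[
L(B,y)=\sum_{i=1}^n\|\hatU(i,:)-B(y(i),:)\|^2 .
\]
A pair $(\hatB,\hatz)$ is a \emph{$(1+\epsilon)$-approximate $k$-means solution} if
\begin{align}
L(\hatB,\hatz)&\leq(1+\epsilon)\min_{B,y}L(B,y),\label{eq:approx}\\
\hatz(i)&\in\operatorname*{arg\,min}_{k\in[K]}\|\hatU(i,:)-\hatB(k,:)\|,\qquad i\in[n].\label{eq:nearest}
\end{align}
Ties in \eqref{eq:nearest} may be broken in any way, separately for each $i$.

\begin{algo}[KRAFTY; \citealp{GLP}]
\label{alg:krafty}
\mbox{}\\
\textbf{Input:} $\hatZ^{(1)},\hatZ^{(2)}$ or $\hatU^{(1)},\hatU^{(2)}$; the integer $K$; a tolerance $\epsilon\geq0$.\\
\textbf{Output:} Joint labels $\hatz:[n]\to[K]$.\\
\textbf{1:} Form $\hatX=\hatZ^{(1)}\odot\hatZ^{(2)}$ or $\hatX=\hatU^{(1)}\odot\hatU^{(2)}$, and set $\hatU=\SVD_K(\hatX)$.\\
\textbf{2:} Compute a $(1+\epsilon)$-approximate $k$-means solution $(\hatB,\hatz)$ for $\hatU$.
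\end{algo}

\begin{remark}[The nearest-center rule]
\label{rem:nearest}
Condition \eqref{eq:nearest} is a hypothesis of Lemma~D.1 of \citet{AFW}, on which the proof of \citet{GLP} relies, although their restatement of that lemma displays only \eqref{eq:approx}. It must be read as part of the algorithm: Example~\ref{ex:nearest} shows that the main error bound is false without it. It can always be enforced, since moving each row to a nearest center does not increase the loss. Remark~\ref{rem:without} records what remains true under \eqref{eq:approx} alone.
\end{remark}

\subsection{The Geometry of the Embedding}

With label inputs, the columns of $\hatX$ are the indicators of the estimated cells. Step~1 therefore keeps the $K$ largest estimated cells and sends all other entities to the origin. A retained cell with $p$ elements becomes $p$ copies of a point at distance $p^{-1/2}$ from the origin, and different cells lie on orthogonal axes. Serving two such cells, of sizes $p$ and $q$, with a single center costs at least
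\[
\frac{pq}{p+q}\left(\frac1p+\frac1q\right)=1,
\]
whatever $p$ and $q$ are. Attaching a few points at the origin to one of the cells costs much less. Hence $k$-means must keep the retained cells apart.

\section{Theoretical Results}
\label{sec:theory}

\subsection{Assumptions}

Errors are always counted after the best permutation of the estimated labels. Let $J_v$ be the set of entities misclassified by $\hatz_v$, let $\calE_{v,n}=|J_v|$, and let $\calE_n$ be the number of entities misclassified by $\hatz$. A clustering is \emph{consistent} if its number of errors is $o(n)$, and \emph{perfect} if that number is zero for all large $n$. In asymptotic statements $\epsilon$ is fixed. The assumptions below are numbered as in \citet{GLP}.

\begin{assumption}[No small joint clusters]
\label{as:size}
For a constant $c_o>0$, we have $\nmin\geq c_o^2\,n/K$.
\end{assumption}

\begin{assumption}[Boundedly many clusters]
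\label{as:finite}
The numbers $K_1$ and $K_2$, and hence $K$, stay bounded as $n\to\infty$.
\end{assumption}

\begin{assumption}[Accurate labels]
\label{as:labels}
For label inputs, $\calE_{v,n}=o(n)$, $v=1,2$.
\end{assumption}

\begin{assumption}[Accurate embeddings]
\label{as:embed}
For embedding inputs, let $\Xi^{(v)}=\hatU^{(v)}-U^{(v)}W^{(v)}$, where the orthogonal matrix $W^{(v)}$ minimizes $\|\Xi^{(v)}\|_F$. There are deterministic sequences $\calE^{(v)}_{0,n}$ and $\calE^{(v)}_{2,\infty,n}$ such that, for every $\tau>0$ and some constant $C_\tau$, each of the inequalities
\[
\|\Xi^{(v)}\|\leq C_\tau\,\calE^{(v)}_{0,n},\qquad
\|\Xi^{(v)}\|_{2,\infty}\leq C_\tau\,\calE^{(v)}_{2,\infty,n},\qquad v=1,2,
\]
fails with probability at most $n^{-\tau}$.
\end{assumption}

\begin{assumption}[One incoherent embedding]
\label{as:incoh}
For at least one view $v$ and every $\tau>0$, the inequality $\|\hatU^{(v)}\|_{2,\infty}\leq C_\tau(K_v/n)^{1/2}$ fails with probability at most $n^{-\tau}$.
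\end{assumption}

Assumption~\ref{as:size} is only one part of the balance assumption of \citet{GLP}. We do not use their upper bound on the joint cluster sizes or their bounds for the individual views.

\subsection{Accuracy of Joint Cluster Recovery}

We begin with the main theorem. Its first assertion is deterministic and holds for every $n$. Its second assertion is Theorem~1 of \citet{GLP}.

\begin{theorem}[Joint error for label inputs]
\label{th:main}
Apply Algorithm~\ref{alg:krafty} to $\hatZ^{(1)},\hatZ^{(2)}$. If
\begin{equation}
\label{eq:cond}
\nmin>\max(2,1+\epsilon)\,(\calE_{1,n}+\calE_{2,n}),
\end{equation}
then, up to a permutation of labels, $\hatz$ agrees with $z$ outside $J_1\cup J_2$, and so
\begin{equation}
\label{eq:main}
\calE_n\leq\calE_{1,n}+\calE_{2,n}.
\end{equation}
In particular, under Assumptions~\ref{as:size}--\ref{as:labels}, inequality \eqref{eq:main} holds for all large $n$. The joint clustering is then consistent, and it is perfect if both input clusterings are perfect.
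\end{theorem}

Condition \eqref{eq:cond} allows any number of clusters and any ratio between their sizes. Example~\ref{ex:sharp} shows that the number $2$ in it cannot be replaced by a smaller constant.

\begin{remark}[More than two views]
For $V$ views, index the cells by $V$-tuples of labels and take $\hatX=\hatZ^{(1)}\odot\cdots\odot\hatZ^{(V)}$. The same proof shows that \eqref{eq:cond} implies \eqref{eq:main} when $\calE_{1,n}+\calE_{2,n}$ is replaced by $\sum_v\calE_{v,n}$ in both.
\end{remark}

We turn to embedding inputs. The next two statements contain Theorems~2--4 of \citet{GLP}.

\begin{theorem}[Consistency for embedding inputs]
\label{th:consistent}
Suppose that Assumptions~\ref{as:size}, \ref{as:finite}, \ref{as:embed} and \ref{as:incoh} hold with $\calE^{(v)}_{0,n}\to0$, $v=1,2$, and apply Algorithm~\ref{alg:krafty} to $\hatU^{(1)},\hatU^{(2)}$. For every $\tau>0$ there is a constant $C$ such that, for all large $n$, with probability at least $1-3n^{-\tau}$,
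\[
\calE_n/n\leq C\,\bigl(\calE^{(1)}_{0,n}+\calE^{(2)}_{0,n}\bigr)^2 .
\]
\end{theorem}

\begin{theorem}[Perfect clustering for embedding inputs]
\label{th:perfect}
In the setting of Theorem~\ref{th:consistent}, suppose also that $(n/K_v)^{1/2}\,\calE^{(v)}_{2,\infty,n}\to0$, $v=1,2$. Then, for all large $n$, we have $\calE_n=0$ with probability at least $1-5n^{-\tau}$. The same is true if Step~2 is replaced by complete-linkage hierarchical clustering of the rows of $\hatU$, stopped when $K$ groups remain.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

The original analysis compares $\hatU$ with a rotation of the population singular vectors, and most of its length goes into controlling that comparison row by row. The comparison is not needed for either type of input. With labels, $\hatU$ is known exactly. With embeddings, $\hatU$ is a linear image of $\hatX$, and the image of the noiseless rows under the same map supplies the reference centers.

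We have covered the four results of \citet{GLP} on clustering accuracy, all of which take $K$ as known. We have not revisited their results on estimating $K$. Condition \eqref{eq:cond} has the best constant for $\epsilon\leq1$, but we do not claim that its dependence on larger $\epsilon$ is optimal.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof1}

\emph{The embedding.}
Relabelling a view only permutes the columns of $\hatX$, so assume that $\hatz_v=z_v$ outside $J_v$. Put
\[
m=\calE_{1,n}+\calE_{2,n},\qquad
\hatG_a=\{i:(\hatz_1(i),\hatz_2(i))=a\},\qquad
\hatn_a=|\hatG_a|,\qquad
r=\sum_{a\notin\calA}\hatn_a .
\]
Only the entities in $J_1\cup J_2$ change cells. Hence $r\leq m$ and, by \eqref{eq:cond},
\begin{equation}
\label{eq:count}
\hatn_a\geq\nmin-m>\max(1,\epsilon)\,r,\qquad a\in\calA .
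\end{equation}
The columns of $\hatX$ are the indicators of the disjoint sets $\hatG_a$. Its nonzero columns, once normalized, are therefore left singular vectors, with singular values $\hatn_a^{1/2}$. By \eqref{eq:count}, the $K$ values with $a\in\calA$ strictly exceed all the others. Thus, up to an orthogonal transformation, which does not affect $k$-means, $\hatU$ has $\hatn_a$ rows equal to $x_a=\hatn_a^{-1/2}e_a^\top$ for each $a\in\calA$, namely the rows in $\hatG_a$. Its other $r$ rows are zero.

\medskip\noindent
\emph{The loss is less than $1$.}
For weights $p>0$ and $q\geq0$, completing the square gives
\begin{equation}
\label{eq:merge}
\min_c\,\bigl\{p\|x-c\|^2+q\|y-c\|^2\bigr\}=\frac{pq}{p+q}\,\|x-y\|^2 .
\end{equation}
Give each $\hatG_a$, $a\in\calA$, its own label, and add the zero rows to one of these sets, say $\hatG_{a_0}$. With the best centers, this has loss $r/(r+\hatn_{a_0})$ by \eqref{eq:merge}, which is less than $1/(1+\epsilon)$ by \eqref{eq:count}. So \eqref{eq:approx} gives $L(\hatB,\hatz)<1$.

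\medskip\noindent
\emph{Sharing a label costs at least $1$.}
Suppose that some label, with center $c$, occurs in both $\hatG_a$ and $\hatG_b$ for distinct $a,b\in\calA$. By \eqref{eq:nearest}, $c$ is a nearest center to both $x_a$ and $x_b$. Then \eqref{eq:merge} gives the contradiction
\[
L(\hatB,\hatz)\geq\hatn_a\|x_a-c\|^2+\hatn_b\|x_b-c\|^2
\geq\frac{\hatn_a\hatn_b}{\hatn_a+\hatn_b}\left(\frac1{\hatn_a}+\frac1{\hatn_b}\right)=1 .
\]
The $K$ nonempty sets $\hatG_a$, $a\in\calA$, thus use disjoint sets of labels. There are only $K$ labels, so each set uses exactly one. Since $G_a\setminus(J_1\cup J_2)\subseteq\hatG_a$, the labels $\hatz$ and $z$ agree outside $J_1\cup J_2$ up to a permutation. This proves \eqref{eq:main}.

Under Assumptions~\ref{as:size}--\ref{as:labels}, $m/\nmin\to0$, so \eqref{eq:cond} holds for all large $n$. The last assertions follow from \eqref{eq:main}. \qed

\subsection{Proof of Theorems~\ref{th:consistent} and \ref{th:perfect}}

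Both theorems follow from one deterministic statement.

\begin{lemma}
\label{lem:linear}
Let $\hatX=ZM+\Xi$, where $M$ has $K$ rows and $\sigma=\sigma_K(ZM)>0$. Put $\rho=\|\Xi\|_F/\sigma$ and $\kappa=1+(1+\epsilon)^{1/2}$, and suppose that $8\kappa\rho\leq(\nmin/n)^{1/2}$. Let $\hatU=\SVD_K(\hatX)$.
\begin{enumerate}
\item[(i)] If $(\hatB,\hatz)$ satisfies \eqref{eq:approx}, then $\calE_n\leq8\kappa^2\rho^2n$.
\item[(ii)] If $\|\Xi\|_{2,\infty}<\sigma/(8\sqrt n)$, then every pair satisfying \eqref{eq:approx} and \eqref{eq:nearest} recovers the joint clusters exactly, and so does complete linkage stopped at $K$ groups.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\kappa\geq2$, we have $\rho\leq1/16$, and so $\sigma_K(\hatX)\geq\sigma-\|\Xi\|\geq\sigma/2$. Let $\hatU\hatD\hatV^\top$ be the leading rank-$K$ part of the singular value decomposition of $\hatX$, and put $T=\hatV\hatD^{-1}$. Then $\|T\|\leq2/\sigma$ and
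\[
\hatU=\hatX T=ZB+R,\qquad B=MT,\qquad R=\Xi T,\qquad \|R\|_F\leq2\rho\leq1/8 .
\]
For every unit vector $x$, we have $\sqrt n\,\|Bx\|\geq\|ZBx\|\geq\|\hatU x\|-\|Rx\|\geq7/8$. As $B$ is square, the same lower bound holds with $B^\top$ in place of $B$. Taking $x=(e_k-e_l)/\sqrt2$ shows that any two rows of $B$ are at distance at least $s=n^{-1/2}$.

Let $\hatZ$ be the clustering matrix of $\hatz$. Since $L(B,z)=\|R\|_F^2$, condition \eqref{eq:approx} gives
\begin{equation}
\label{eq:centers}
\|\hatZ\hatB-ZB\|_F\leq\|\hatZ\hatB-\hatU\|_F+\|R\|_F\leq2\kappa\rho\leq\frac s4\,\nmin^{1/2}.
\end{equation}
Averaging over the rows in joint cluster $k$, we find a fitted center within $s/4$ of $B(k,:)$. These $K$ centers are distinct because the rows of $B$ are $s$-separated. After relabelling, therefore,
\begin{equation}
\label{eq:match}
\|\hatB(k,:)-B(k,:)\|\leq s/4,\qquad \|\hatB(l,:)-B(k,:)\|\geq3s/4\quad(l\neq k).
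\end{equation}
Each misclassified entity contributes at least $9s^2/16$ to $\|\hatZ\hatB-ZB\|_F^2$. By \eqref{eq:centers}, there are at most $(64/9)\kappa^2\rho^2n$ of them, which proves (i).

Under the hypothesis of (ii), $\|R\|_{2,\infty}<s/4$. By \eqref{eq:match}, row $i$ of $\hatU$ is at distance less than $s/2$ from $\hatB(z(i),:)$ and more than $s/2$ from every other fitted center, so \eqref{eq:nearest} gives $\hatz(i)=z(i)$. Likewise, two rows of $\hatU$ are less than $s/2$ apart if they belong to the same joint cluster, and more than $s/2$ apart otherwise. Complete linkage starts from singletons and merges the two groups whose largest cross-distance is smallest. It therefore merges only within joint clusters until $K$ groups remain.
\end{proof}

We now apply the lemma to $\hatX=\hatU^{(1)}\odot\hatU^{(2)}$. Below, $C$ denotes constants that may depend on $\tau$, $\epsilon$ and the constants in the assumptions, but not on $n$. By symmetry, let Assumption~\ref{as:incoh} hold for $v=2$.

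Put $Y^{(v)}=U^{(v)}W^{(v)}$. The rows of $Y^{(v)}$ are equal within each cluster of view $v$ and orthogonal between clusters, and their norms lie between $n^{-1/2}$ and $\nmin^{-1/2}$. Hence $Y^{(1)}\odot Y^{(2)}=ZM$, where $M$ has $K$ orthogonal rows of norm at least $1/n$. By Assumptions~\ref{as:size} and \ref{as:finite},
\[
\sigma=\sigma_K(ZM)\geq\sigma_K(Z)\,\sigma_K(M)\geq\nmin^{1/2}/n\geq C^{-1}n^{-1/2}.
\]
The rows of $\Xi=\hatX-ZM$ are
\[
\Xi(i,:)=\Xi^{(1)}(i,:)\otimes\hatU^{(2)}(i,:)+Y^{(1)}(i,:)\otimes\Xi^{(2)}(i,:).
\]
When the inequality in Assumption~\ref{as:incoh} holds, all rows of $\hatU^{(2)}$ and $Y^{(1)}$ have norm at most $Cn^{-1/2}$, and so
\begin{equation}
\label{eq:rows}
\|\Xi(i,:)\|/\sigma\leq C\bigl(\|\Xi^{(1)}(i,:)\|+\|\Xi^{(2)}(i,:)\|\bigr),\qquad i\in[n].
\end{equation}
Square \eqref{eq:rows}, sum over $i$, and use $\|\Xi^{(v)}\|_F\leq K_v^{1/2}\|\Xi^{(v)}\|$. By Assumption~\ref{as:embed}, with probability at least $1-3n^{-\tau}$,
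\[
\rho\leq C\bigl(\calE^{(1)}_{0,n}+\calE^{(2)}_{0,n}\bigr)=o(1).
\]
Since $\nmin/n$ is bounded away from zero, Lemma~\ref{lem:linear} applies for large $n$, and part (i) proves Theorem~\ref{th:consistent}. Under the additional hypothesis of Theorem~\ref{th:perfect}, inequality \eqref{eq:rows} also gives $\|\Xi\|_{2,\infty}/\sigma=o(n^{-1/2})$ outside a further event of probability at most $2n^{-\tau}$. Part (ii) then proves Theorem~\ref{th:perfect}. \qed

\begin{remark}
\label{rem:without}
Lemma~\ref{lem:linear}(i), and hence Theorem~\ref{th:consistent}, does not use \eqref{eq:nearest}. The lemma also applies to label inputs, with $ZM=Z^{(1)}\odot Z^{(2)}$, $\sigma^2=\nmin$ and $\|\Xi\|_F^2\leq2(\calE_{1,n}+\calE_{2,n})$. Under Assumptions~\ref{as:size}--\ref{as:labels} and \eqref{eq:approx} alone, it gives $\calE_n\leq C(\calE_{1,n}+\calE_{2,n})$ for large $n$. The conclusions of Theorem~\ref{th:main} on consistent and perfect clustering thus hold without the nearest-center rule.
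\end{remark}

\subsection{Examples on the Hypotheses of Theorem~\ref{th:main}}

In both examples, $K_1=K_2=2$, $\calA=\{(1,1),(1,2),(2,1)\}$ and $m=\calE_{1,n}+\calE_{2,n}$. All four estimated cells are nonempty, and the smallest is sent to the origin. Some exact minimizer of $L$ gives equal labels to equal rows, so it merges two of the four cells. By \eqref{eq:merge}, the cheapest choice is to merge the cell at the origin with a largest cell.

\begin{example}[The nearest-center rule is needed]
\label{ex:nearest}
Fix $\epsilon>0$ and an integer $r>2/\epsilon$. Let each joint cluster have $N$ elements, with $N\to\infty$. Let $\hatz_2=z_2$, and let $\hatz_1$ move $r$ entities from cell $(1,2)$ to cell $(2,2)$. Then $m=r$, and Assumptions~\ref{as:size}--\ref{as:labels} hold. The minimum loss is $r/(r+N)$, attained by merging $\hatG_{(2,2)}$ with $\hatG_{(1,1)}$. Keep the centers of this solution, but give one entity of $\hatG_{(2,1)}$ the label of $\hatG_{(1,2)}$. The loss increases by $1/N+1/(N-r)$, so its ratio to the minimum tends to $1+2/r<1+\epsilon$. For large $N$, the new solution satisfies \eqref{eq:approx} and makes $m+1$ errors.
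\end{example}

\begin{example}[The constant $2$ is optimal]
\label{ex:sharp}
For $t\geq3$, let $|G_{(1,1)}|=|G_{(2,1)}|=3t$ and $|G_{(1,2)}|=2t+1$. Let $\hatz_1$ move $t$ entities from cell $(1,2)$ to cell $(2,2)$, and let $\hatz_2$ move two entities from cell $(2,1)$ to cell $(2,2)$. Then $m=t+2$ and $\nmin=2m-3$, so $\nmin/m\to2$ as $t\to\infty$. The estimated cells $(1,1)$, $(2,1)$, $(2,2)$ and $(1,2)$ have sizes $3t$, $3t-2$, $t+2$ and $t+1$. Merging the last with the first is an exact minimizer, so it satisfies \eqref{eq:approx} and \eqref{eq:nearest} for every $\epsilon\geq0$. It makes $(t+1)+2=m+1$ errors.
\end{example}

\end{document}
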